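# Proximal Shared-Matrix Method and the Tight $m^{1/4}\sqrt{\kappa}$ Complexity of Multiobjective Optimization Problems with Objective-Wise Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods for multiobjective optimization either keep a curvature matrix for each of the $m$ objectives or replace them all by one shared matrix. Suppose that each objective has condition number $\kappa$ relative to its own given matrix. The first strategy then needs $O(\kappa\log(1/\varepsilon))$ iterations. A fixed shared matrix permits acceleration, but its condition number can be arbitrarily large even when $\kappa=1$. We determine the optimal deterministic complexity up to logarithmic factors for $m\le\kappa$. We propose a proximal shared-matrix (PSM) method that approximates the Pareto optimal solution associated with any reference point in $\widetilde O(m^{1/4}\sqrt\kappa)$ Jacobian evaluations, however much the matrices differ. Each subproblem involves a single shared matrix, and the storage is linear in the dimension when the given matrices are diagonal. We then prove that the exponent $1/4$ is optimal. Even for diagonal matrices, every deterministic first-order method needs $\widetilde\Omega(m^{1/4}\sqrt\kappa)$ evaluations to obtain half of the best simultaneous decrease of the objectives.

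**Keywords:** Multiobjective optimization; shared matrix; diagonal Hessian approximation; acceleration; linear convergence; oracle complexity

## 1. Introduction

We study the unconstrained multiobjective optimization problem
$$
\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}
$$
with continuously differentiable components. The objectives usually describe different quantities, so a variable that is stiff for one of them may hardly affect another. How to use the curvature of all of them at an acceptable cost is a basic question in the design of descent methods.

Fliege and Svaiter [9] introduced the multiobjective steepest descent method. The Newton method of Fliege et al. [8] and the BFGS method of Povalej [15] attach a matrix $B_i$ to each objective and solve
$$
\min_{d}\max_{i}\ \nabla f_i(x)^\top d+\tfrac12 d^\top B_i d .
$$
Ansary and Panda [1] replaced these matrices by one shared matrix, which makes the dual subproblem a small quadratic program. Lapucci and Mansueto [11] gave a limited-memory version. Liu, Fan, Tang and Yang [12], whose paper is our starting point, took the shared matrix to be a diagonal Barzilai–Borwein approximation of the aggregated Hessian. They asked whether such a cheap matrix can retain the essential curvature information. They proved $R$-linear convergence, with a factor that depends on Euclidean curvature bounds taken over all objectives.

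Acceleration has been studied in a common norm. Nesterov [14, Sect. 2.3] accelerated the minimization of a maximum of smooth functions, and Tanabe et al. [18] accelerated the multiobjective proximal gradient method. Chen et al. [5] rescaled the objectives and obtained the factor $1-\sqrt{\min_i\mu_i/L_i}$, where $\mu_i$ and $L_i$ are the Euclidean curvature bounds of $f_i$. Chen and Yang [6] combined such scalings with a common preconditioner. Bolte et al. [3] and Zoll and Grimmer [21] likewise allow each component its own scalar constants.

The setting that motivates objective-wise matrices is more general. Each objective is well conditioned in its own metric:
$$
B_i\preceq\nabla^2f_i(x)\preceq\kappa B_i,\qquad i=1,\dots,m .
$$
Here the two existing approaches have complementary limitations.

(i) With objective-wise matrices, the guarantee is $O(\kappa\log(1/\varepsilon))$ iterations, which is not accelerated.

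(ii) With a fixed shared matrix, the condition number is not controlled by $\kappa$. Consider two quadratics with Hessians $\operatorname{Diag}(1,t)$ and $\operatorname{Diag}(t,1)$, so that $\kappa=1$. Their condition numbers relative to any matrix $B\succ0$ have product at least $t^2$, however the objectives are rescaled.

General tools remove the dependence on this mismatch at a price in $m$. A cutting-plane method [20] on the multipliers uses $\widetilde O(m)$ weighted-sum problems, and short-step path following [16] uses $\widetilde O(\sqrt m)$ changes of weights. With an accelerated inner solver, they lead to $\widetilde O(m\sqrt\kappa)$ and $\widetilde O(\sqrt{m\kappa})$ evaluations. This raises the following question:

*Can a single shared matrix deliver the accelerated rate determined by the individual metrics, and what is the least price that any method must pay for having $m$ different metrics?*

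We answer it for the problem of minimizing $F(x)=\max_i\{f_i(x)-c_i\}$, where $c$ is a reference point. For $c=f(x_0)$, this is the problem that the direction-finding subproblems above approximate. Our contributions are as follows.

- **Upper bound (Theorem 4.4).** Accuracy $\varepsilon$ is attainable with
$$
O\big(m^{1/4}\sqrt\kappa\,\log(2m)\log(2E_0/\varepsilon)\big)
$$
Jacobian evaluations, where $E_0$ is a computable initial gap. The PSM method attains this bound whenever $m\le\kappa^2$, using one shared matrix $\sum_iw_iB_i$ in each subproblem. For larger $m$, the unaccelerated method already attains it.

- **Lower bound (Theorem 5.1).** For $C\log^2\kappa\le m\le\kappa$, every deterministic first-order method needs
$$
\Omega\big(m^{1/4}\sqrt\kappa/\log^2\kappa\big)
$$
evaluations to halve the initial gap. This holds for known diagonal matrices and $c=f(x_0)$. For smaller $m$, the classical $\Omega(\sqrt\kappa)$ bound [13] is already tight up to logarithms.

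- **Nonconvex problems (Corollary 4.5).** The upper bound extends to weakly convex objectives through an outer proximal iteration.

Our method combines proximal steps [4], logarithmic barriers [16] and box-constrained steps in the spirit of [7]. Its new ingredient is a vector of upper estimates that carries a dual bound from one proximal problem to the next. The lower bound uses the resisting oracle of Nemirovski and Yudin [13], local smoothing as in [10], and a planted random set as in [17]. Its new ingredient is an objective that rations slack among the other objectives without revealing which ones need it.

Sect. 2 fixes the notation, and Sect. 3 recalls two basic methods. Sect. 4 presents and analyzes the PSM method. Sect. 5 proves the lower bound, and Sect. 6 concludes.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and let $\mathbf 1$ be the vector of ones. Inequalities between vectors are componentwise. For given matrices $B_1,\dots,B_m\succ0$ and $w\in\Delta_m$, put
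$$
\|d\|_i^2=d^\top B_id,\qquad B_w=\sum_{i}w_iB_i,\qquad \|d\|_w^2=d^\top B_wd .
$$
The Euclidean norm is $\|\cdot\|$.

**Assumption 1.** There is a known $\kappa\ge1$ such that, for all $x,y\in\mathbb R^n$ and $i\in[m]$,
$$
\tfrac12\|y-x\|_i^2\le f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)\le\tfrac\kappa2\|y-x\|_i^2 .
$$

No relation among the matrices is assumed. One *evaluation* returns $f(x)$ and the Jacobian $Jf(x)$ at one point. Subproblems that involve only known data are solved exactly.

**Definition 2.1.** A point $x$ is *Pareto optimal* if no $y$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *Pareto critical* if no $d$ satisfies $Jf(x)d<0$.

Under Assumption 1, the function $F=\max_i\{f_i-c_i\}$ has a unique minimizer $x^*$, which is therefore Pareto optimal. Every Pareto optimal point $x$ arises in this way, with $c=f(x)$. Write $F^*=F(x^*)$. The usual merit function (see [18]) satisfies
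$$
\mathcal M(x):=\sup_y\min_i\{f_i(x)-f_i(y)\}\le F(x)-F^* .
$$
To see this, choose for each $y$ an index attaining $F(y)$. If $c=f(x_0)$, then $-F^*=\mathcal M(x_0)$ is the best simultaneous decrease available from $x_0$.

From now on we absorb $c$ into $f$, so that $F=\max_if_i$. Let $\bar f$ and $\bar B$ be the averages of the $f_i$ and of the $B_i$, and define
$$
E_0=F(x_0)-\bar f(x_0)+\tfrac12\nabla\bar f(x_0)^\top\bar B^{-1}\nabla\bar f(x_0).
$$
Since $F^*\ge\min\bar f$, we have $E_0\ge F(x_0)-F^*$. We assume $E_0>0$, as otherwise $x_0$ is optimal.

For $\sigma>0$, define
$$
b(\lambda)=\sum_i\log\lambda_i,\qquad \omega(t)=t-1-\log t,\qquad H_\sigma(u)=\max_{\lambda\in\Delta_m}\{\lambda^\top u+\sigma b(\lambda)\},
$$
and denote the maximizer by $\lambda_\sigma(u)$. The next lemma collects standard properties of the barrier.

**Lemma 2.2.**

(i) *There is $\tau>\max_iu_i$ with $\lambda_\sigma(u)_i=\sigma/(\tau-u_i)$ for all $i$. If $0<\sigma'\le\sigma$, then $\lambda_{\sigma'}(u)\ge(\sigma'/\sigma)\lambda_\sigma(u)$.*

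(ii) *Let $\varphi$ be concave on a convex set $\mathcal W$ of positive vectors, and let $\lambda^*$ maximize $D=\varphi+\sigma b$ on $\mathcal W$. Then*
$$
D(\lambda^*)-D(\lambda)\ge\sigma\sum_i\omega(\lambda_i/\lambda_i^*)\qquad\text{for all }\lambda\in\mathcal W .
$$

*Proof.* (i) The formula is the KKT condition. The equation $\sum_i\sigma/(\tau-u_i)=1$ shows that $\tau$ increases with $\sigma$, which gives the inequality.

(ii) Optimality along the segment from $\lambda^*$ to $\lambda$, together with concavity, gives
$$
\varphi(\lambda)-\varphi(\lambda^*)+\sigma\sum_i(\lambda_i/\lambda_i^*-1)\le0 .
$$
Substituting this into $D(\lambda^*)-D(\lambda)$ proves the claim. ∎

## 3. Objective-Wise and Shared-Matrix Methods

The objective-wise method takes the step
$$
x_{k+1}=\arg\min_y\max_i\Big\{f_i(x_k)+\nabla f_i(x_k)^\top(y-x_k)+\tfrac\kappa2\|y-x_k\|_i^2\Big\}. \tag{1}
$$

**Proposition 3.1.** *Under Assumption 1, iteration (1) satisfies $F(x_{k+1})-F^*\le(1-1/\kappa)(F(x_k)-F^*)$.*

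*Proof.* The $i$th model majorizes $f_i$. At $y=x_k+(x^*-x_k)/\kappa$, it is at most $(1-1/\kappa)f_i(x_k)+f_i(x^*)/\kappa$, by the lower inequality in Assumption 1. ∎

A shared matrix permits acceleration when the multipliers are known up to a constant factor. Let each $U_i$ be $\mu$-strongly convex and $L$-smooth in $\|\cdot\|_i$. For positive $w\in\Delta_m$ and $\sigma>0$, put
$$
\mathcal W(w)=\{\lambda\in\Delta_m:\ w/2\le\lambda\le2w\},\qquad
\Psi(z)=\max_{\lambda\in\mathcal W(w)}\{\lambda^\top U(z)+\sigma b(\lambda)\}. \tag{2}
$$
Let $\ell(z;y)$ be obtained from $\Psi(z)$ by replacing $U$ with its linearization at $y$. Then $\ell(\cdot\,;y)$ is convex, $\Psi$ is $(\mu/2)$-strongly convex in $\|\cdot\|_w$, and
$$
\ell(z;y)\le\Psi(z)\le\ell(z;y)+L\|z-y\|_w^2. \tag{3}
$$

A *cycle* is the following form of Nesterov's method [14, 19]. Starting from $z_0=v_0$, for $j=1,\dots,N_0:=\lceil8\sqrt{L/\mu}\,\rceil$, set $t_j=2/(j+1)$ and
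$$
\begin{aligned}
y_j&=(1-t_j)z_{j-1}+t_jv_{j-1},\\
v_j&=\arg\min_v\{\ell(v;y_j)+Lt_j\|v-v_{j-1}\|_w^2\},\\
z_j&=(1-t_j)z_{j-1}+t_jv_j .
\end{aligned}
$$
By duality,
$$
v_j=v_{j-1}-\frac1{2Lt_j}B_w^{-1}\sum_i\lambda_i\nabla U_i(y_j),
$$
where $\lambda$ maximizes a concave quadratic plus $\sigma b$ over $\mathcal W(w)$. Thus each step involves one shared matrix and a dual problem in $m$ variables.

**Proposition 3.2.** *A cycle reduces $\Psi-\min\Psi$ by a factor of at least $4$.*

*Proof.* Let $z^*$ minimize $\Psi$, and put $e_j=\Psi(z_j)-\Psi(z^*)$. By (3), the convexity of $\ell$ and the optimality of $v_j$,
$$
e_j\le(1-t_j)e_{j-1}+Lt_j^2\big(\|z^*-v_{j-1}\|_w^2-\|z^*-v_j\|_w^2\big).
$$
Divide by $t_j^2$ and sum, using $t_1=1$ and $(1-t_j)/t_j^2\le1/t_{j-1}^2$. With strong convexity, this gives
$$
e_{N_0}\le\frac{4L}{N_0^2}\|z^*-z_0\|_w^2\le\frac{16L}{\mu N_0^2}\,e_0\le\frac{e_0}4. \qquad ∎
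$$

## 4. PSM: Proximal Shared-Matrix Method for Multiobjective Optimization Problems

Besides the iterate $x_k$, the method keeps a vector $u^k\ge f(x_k)$ of upper estimates and a vector $w$ of weights for the shared matrix.

> **Algorithm 1 (PSM).**
>
> **Require:** $x_0$, the matrices $B_i$, $\kappa$, and $\varepsilon\in(0,E_0]$.
>
> 1. Set $\eta=1/(2\sqrt m)$, $\theta=1-\eta$, $u^0=F(x_0)\mathbf 1$, $\sigma_0=E_0/(2m)$, $w=\mathbf 1/m$ and $k=0$.
> 2. If $4m\sigma_k\le\varepsilon$, return $x_k$. Otherwise define
> $$U_i^k(y)=f_i(y)+\theta\big(u_i^k-f_i(x_k)\big)+\frac{\theta}{2\eta}\|y-x_k\|_i^2,\qquad i\in[m].$$
> 3. Form $\Psi$ by (2) with $U=U^k$ and $\sigma=\sigma_k$. Starting from $x_k$, run $\lceil\log_4(250\sqrt m)\rceil$ consecutive cycles with $\mu=1/\eta$ and $L=\kappa+1/\eta$. Call the result $y$.
> 4. Let $w^+\in\mathcal W(w)$ attain the maximum defining $\Psi(y)$.
> 5. *(Null step.)* If $w_i^+\in\{w_i/2,\,2w_i\}$ for some $i$, set $w\leftarrow w^+$ and go to Step 3.
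> 6. *(Serious step.)* Set $x_{k+1}=y$, $u^{k+1}=U^k(y)$, $\sigma_{k+1}=(1-\eta/2)\sigma_k$, $w\leftarrow w^+$ and $k\leftarrow k+1$. Go to Step 2.

**Remark 1.** The function $U_i^k$ is strongly convex in $\|\cdot\|_i$ with modulus $1+\theta/\eta=1/\eta$, so the constants in Step 3 are valid. We call one execution of Steps 3–4 a *pass*. A pass costs $\widetilde O(\sqrt{1+\eta\kappa})$ evaluations. A constant-factor gain in accuracy takes about $1/\eta$ serious steps and, as we show below, only $O(\eta m)$ null steps. The choice of $\eta$ balances these counts. For diagonal $B_i$, the method stores $O(m)$ vectors of length $n$.

The first proposition is the key to the analysis. Part (i) gives progress toward any comparison point. Part (ii) bounds the next proximal problem from below in terms of the current one, however $x_{k+1}$ was computed.

**Proposition 4.1.** *Under Assumption 1, we have $u^k\ge f(x_k)$ and $U^k(x_k)\le u^k$. Moreover, for all $z\in\mathbb R^n$:*

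(i) $U^k(\theta x_k+\eta z)\le\theta u^k+\eta f(z)$;

(ii) $U^{k+1}(z)+\theta u^k\ge(1+\theta)\,U^k\!\Big(\dfrac{z+\theta x_k}{1+\theta}\Big)$.

*Proof.* The inequality $u^k\ge f(x_k)$ follows by induction from Step 6. It gives
$$
U^k(x_k)=u^k-\eta\big(u^k-f(x_k)\big)\le u^k .
$$
Part (i) is the strong convexity inequality
$$
f_i(\theta x_k+\eta z)+\tfrac{\theta\eta}2\|z-x_k\|_i^2\le\theta f_i(x_k)+\eta f_i(z).
$$

For (ii), fix $i$ and write $x=x_k$, $y=x_{k+1}$ and $s=u_i^k-f_i(x)$. Then
$$
u_i^{k+1}-f_i(y)=\theta s+\frac\theta{2\eta}\|y-x\|_i^2,\qquad u_i^k=U_i^k(x)+\eta s .
$$
Substitute both identities into $U_i^{k+1}(z)+\theta u_i^k$. The terms in $s$ cancel because $-\theta+\theta^2+\theta\eta=0$, and we obtain
$$
U_i^{k+1}(z)+\theta u_i^k=U_i^k(z)+\theta U_i^k(x)+\frac\theta{2\eta}\Big(\|z-y\|_i^2+\theta\|y-x\|_i^2-\|z-x\|_i^2\Big).
$$
We have $\|z-y\|_i^2+\theta\|y-x\|_i^2\ge\frac\theta{1+\theta}\|z-x\|_i^2$. Hence the right side is at least
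$$
U_i^k(z)+\theta U_i^k(x)-\frac{\theta}{2\eta(1+\theta)}\|z-x\|_i^2 .
$$
The $(1/\eta)$-strong convexity of $U_i^k$ now gives (ii). ∎

Define the concave functions
$$
\varphi_k(\lambda)=\min_y\lambda^\top U^k(y),\qquad D_k(\lambda)=\varphi_k(\lambda)+\sigma_kb(\lambda).
$$
For positive $\lambda\in\Delta_m$, Proposition 4.1 yields
$$
D_k(\lambda)\le H_{\sigma_k}(u^k), \tag{4}
$$
$$
\varphi_k(\lambda)\le\theta\lambda^\top u^k+\eta F^*, \tag{5}
$$
$$
\varphi_{k+1}(\lambda)\ge(1+\theta)\varphi_k(\lambda)-\theta\lambda^\top u^k. \tag{6}
$$

For the analysis only, we attach to $w$ a *companion* $\lambda$. Initially $\lambda=\mathbf 1/m$. After a pass, the companion is the exact maximizer of $D_k$ over the box just used. We say that $\lambda$ is *close* to $w$ if $\sum_i\omega(\lambda_i/w_i)\le1/250$. Closeness implies
$$
\frac1{1.1}<\frac{\lambda_i}{w_i}<1.1\quad(i\in[m]),\qquad b(\lambda)-b(w)\le\frac{\sqrt m}{10}. \tag{7}
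$$
The first statement holds because $\omega(1.1)$ and $\omega(1/1.1)$ exceed $1/250$. The second follows from the Cauchy–Schwarz inequality and the bound $\omega(t)\ge\frac12\log^2t$ for $t\ge1$.

**Proposition 4.2.** *Suppose that, before a pass in iteration $k$, the companion $\lambda$ is close to $w$ and $H_{\sigma_k}(u^k)-D_k(\lambda)\le\sqrt m\,\sigma_k$. Let $\lambda^+$ be the new companion. Then:*

(i) *$\lambda^+$ is close to $w^+$, and $D_k(\lambda^+)\ge D_k(\lambda)$;*

(ii) *after a null step, $D_k(\lambda^+)\ge D_k(\lambda)+\sigma_k/11$;*

(iii) *after a serious step, $w^+=\lambda_{\sigma_k}(u^{k+1})$ and $H_{\sigma_k}(u^{k+1})\le D_k(\lambda^+)+\sigma_k/250$.*

*Proof.* By (7), $\lambda\in\mathcal W(w)$. The minimax theorem gives $\min\Psi=D_k(\lambda^+)\ge D_k(\lambda)$. Also $\Psi(x_k)\le H_{\sigma_k}(u^k)$, so the initial gap in Step 3 is at most $\sqrt m\,\sigma_k$. Proposition 3.2 yields
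$$
\Psi(y)\le D_k(\lambda^+)+\sigma_k/250. \tag{8}
$$
Apply Lemma 2.2(ii) to the maximization defining $\Psi(y)$. It gives
$$
\sigma_k\sum_i\omega(\lambda_i^+/w_i^+)\le\Psi(y)-(\lambda^+)^\top U^k(y)-\sigma_kb(\lambda^+)\le\Psi(y)-D_k(\lambda^+).
$$
Together with (8), this proves (i).

After a null step, some ratio $w_i/w_i^+$ equals $2$ or $1/2$. By (7) for both pairs, $\lambda_i/\lambda_i^+$ then lies outside $[1/1.6,\,1.6]$. Outside this interval $\omega>1/11$, so Lemma 2.2(ii) applied to $D_k$ proves (ii).

After a serious step, no box constraint is active at $w^+$. By concavity, $w^+$ is also the maximizer over $\Delta_m$. Thus $\Psi(y)=H_{\sigma_k}(u^{k+1})$, and (8) proves (iii). ∎

Let $\lambda^k$ be the companion at the start of iteration $k$, and let $J_k$ be the number of null steps in that iteration. Define the normalized gap
$$
\Gamma_k=\frac{H_{\sigma_k}(u^k)-D_k(\lambda^k)}{\sigma_k},
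$$
which is nonnegative by (4).

**Proposition 4.3.** *Under Assumption 1, every iteration is finite, the companion is always close to $w$, and*
$$
\Gamma_k\le\sqrt m,\qquad (1-\eta/2)\Gamma_{k+1}\le(1-\eta)\Gamma_k-\frac{J_k}{22}+\frac16. \tag{9}
$$

*Proof.* Initially $\lambda^0=w$ and $H_{\sigma_0}(u^0)=F(x_0)+\sigma_0b(\lambda^0)$. The average of the $U_i^0$ is $(1/\eta)$-strongly convex relative to $\bar B$. At $x_0$ it has value $F(x_0)-\eta(F(x_0)-\bar f(x_0))$ and gradient $\nabla\bar f(x_0)$. Hence $\varphi_0(\lambda^0)\ge F(x_0)-\eta E_0$, and
$$
\Gamma_0\le\eta E_0/\sigma_0=\sqrt m .
$$

Suppose that $\Gamma_k\le\sqrt m$ and that $\lambda^k$ is close to $w$. By Proposition 4.2(i), the hypotheses of that proposition hold for every pass of iteration $k$. By part (ii) and (4), $J_k$ is finite.

Write $\lambda=\lambda^{k+1}$, $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$. From (6),
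$$
\varphi_{k+1}(\lambda)+\sigma b(\lambda)\ge(1+\theta)D_k(\lambda)-\theta H_\sigma(u^k).
$$
Combining this with Proposition 4.2 gives
$$
\begin{aligned}
H_\sigma(u^{k+1})-\varphi_{k+1}(\lambda)-\sigma b(\lambda)
&\le\theta\big(H_\sigma(u^k)-D_k(\lambda)\big)+\frac\sigma{250}\\
&\le\sigma\Big(\theta\Gamma_k-\frac{\theta J_k}{11}+\frac1{250}\Big).
\end{aligned}\tag{10}
$$

It remains to replace $\sigma$ by $\sigma'$. Let $\lambda'=\lambda_{\sigma'}(u^{k+1})$. Then
$$
H_{\sigma'}(u^{k+1})\le H_\sigma(u^{k+1})-(\sigma-\sigma')b(\lambda').
$$
Thus $\sigma'\Gamma_{k+1}$ exceeds the left side of (10) by at most $(\sigma-\sigma')(b(\lambda)-b(\lambda'))$. The updated weights are $w=\lambda_\sigma(u^{k+1})$, so (7) and Lemma 2.2(i) give
$$
b(\lambda)-b(\lambda')\le\frac{\sqrt m}{10}+m\log\frac\sigma{\sigma'}\le\frac{\sqrt m}{10}+m\eta=0.6\sqrt m .
$$
Since $\sigma-\sigma'=\sigma/(4\sqrt m)$, the excess is at most $0.15\,\sigma$. The recurrence in (9) follows from $\theta\ge1/2$ and $0.15+1/250<1/6$.

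Finally, $\eta\sqrt m/2=1/4>1/6$, so the recurrence implies $\Gamma_{k+1}\le\sqrt m$. ∎

**Theorem 4.4.** *Under Assumption 1, Algorithm 1 satisfies*
$$
F(x_k)-F^*\le4m\sigma_k=2E_0\Big(1-\frac1{4\sqrt m}\Big)^k,
$$
*and its first $K$ iterations use at most $5K+22\sqrt m$ passes. It returns a point with $F(x)-F^*\le\varepsilon$ after*
$$
O\Big(\big(\sqrt m+m^{1/4}\sqrt\kappa\big)\log(2m)\log\frac{2E_0}\varepsilon\Big)
$$
*evaluations. Consequently, for all $m$ and $\kappa$, this accuracy is attainable with $O\big(m^{1/4}\sqrt\kappa\,\log(2m)\log(2E_0/\varepsilon)\big)$ evaluations. The implied constants are absolute.*

*Proof.* The error bound is clear for $k=0$. Let $k\ge1$ and $\lambda=\lambda^k$. By (5) and (9),
$$
\eta(\lambda^\top u^k-F^*)\le\lambda^\top u^k-\varphi_k(\lambda)\le\sigma_k\Gamma_k\le\sqrt m\,\sigma_k .
$$
Hence $\lambda^\top u^k\le F^*+2m\sigma_k$. By Proposition 4.2(iii) and Lemma 2.2(i), we have $u_i^k=\tau-\sigma_{k-1}/w_i$ for some $\tau$. Using (7) and $\sigma_{k-1}\le\frac43\sigma_k$, we get
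$$
F(x_k)\le\tau=\lambda^\top u^k+\sigma_{k-1}\sum_i\frac{\lambda_i}{w_i}\le F^*+4m\sigma_k .
$$

Summing (9) and using $\Gamma_k\ge0$ gives
$$
\sum_{k<K}J_k\le22\Gamma_0+\tfrac{22}6K\le22\sqrt m+4K,
$$
which proves the bound on passes. The algorithm stops after at most $\lceil4\sqrt m\log(2E_0/\varepsilon)\rceil$ iterations, and each pass costs $O(\sqrt{1+\eta\kappa}\,\log(2m))$ evaluations. This gives the stated count.

If $m\le\kappa^2$, then $\sqrt m\le m^{1/4}\sqrt\kappa$. Otherwise $\kappa<m^{1/4}\sqrt\kappa$, and Proposition 3.1 gives the last assertion. ∎

The theorem also applies to weakly convex objectives. For $\rho>0$, define
$$
e(x)=\max_y\min_i\{f_i(x)-f_i(y)-\rho\|y-x\|_i^2\}.
$$

**Corollary 4.5.** *Replace the two bounds in Assumption 1 by $-\frac\rho2\|y-x\|_i^2$ and $\frac12\|y-x\|_i^2$, where $\rho\in(0,1]$. Suppose that $\{x:f(x)\le f(x_0)\}$ is bounded, and let $V$ bound $\nabla\bar f^\top\bar B^{-1}\nabla\bar f$ on this set. Then $e(x)=0$ exactly at Pareto critical points. A point with $f(x)\le f(x_0)$ and $e(x)\le\varepsilon$ can be found with*
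$$
O\Big(\Big(1+\frac{\mathcal M(x_0)}\varepsilon\Big)\frac{m^{1/4}}{\sqrt\rho}\,\log(2m)\log\Big(2+\frac V{\rho\varepsilon}\Big)\Big)
$$
*evaluations.*

*Proof.* The functions $y\mapsto f_i(y)-f_i(x)+\rho\|y-x\|_i^2$ satisfy Assumption 1 with matrices $\rho B_i$ and $\kappa=2+1/\rho$. They vanish at $x$ and have gradients $\nabla f_i(x)$ there. By convexity, they can be made simultaneously negative exactly when $x$ is not Pareto critical.

Minimize their maximum to accuracy $\varepsilon/2$ by Theorem 4.4, with $E_0\le V/(2\rho)$. If the value found exceeds $-\varepsilon/2$, then $e(x)\le\varepsilon$. Otherwise move to the point found and repeat. Each move decreases all objectives by at least $\varepsilon/2$, so there are at most $2\mathcal M(x_0)/\varepsilon$ moves. ∎

## 5. Lower Complexity Bound

A *deterministic first-order method* knows $x_0$, $\kappa$ and all the matrices $B_i$. Its query points and its output may be arbitrary functions of the earlier answers. We impose no restriction on its storage, search directions or arithmetic work.

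**Theorem 5.1.** *There are absolute constants $c_1,C>0$ with the following property. Let $\kappa\ge2$ and $C\log^2\kappa\le m\le\kappa$. There are a dimension $n\le8\kappa^5$ and diagonal matrices $B_1,\dots,B_m\succ0$ such that, for every deterministic first-order method using at most*
$$
c_1\,m^{1/4}\sqrt\kappa/\log^2\kappa
$$
*evaluations, there is a problem satisfying Assumption 1, with $x_0=0$ and $f(x_0)=0$, on which the output $\hat x$ satisfies*
$$
F(\hat x)-F^*>\tfrac12\big(F(x_0)-F^*\big).
$$
*Moreover, $E_0\le m^3\big(F(x_0)-F^*\big)$ for this problem.*

By the last statement, Algorithm 1 halves the gap on these problems with $O(m^{1/4}\sqrt\kappa\log^2m)$ evaluations. The two bounds therefore match up to logarithmic factors.

The construction hides a path with $d\approx\sqrt m$ steps. Discovering one step takes $N\approx\sqrt{\kappa/d}$ queries. A method that does not know the whole path must spend slack on objectives that the true solution does not use. One further objective rations this slack. Each step selects one of $d$ groups of objectives, which keeps the future steps hidden from the rationing constraints. Thus $m\approx d^2$, and the total cost is $dN\approx m^{1/4}\sqrt\kappa$.

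### 5.1. The hard problems

Let $q=\lceil\log_2(2\kappa^4)\rceil$, and let $d$ be the largest power of two with $128dq\le\sqrt m$. Put
$$
N=\Big\lfloor\sqrt{\frac{\kappa}{2^{16}q^3d}}\Big\rfloor,\quad T=dN,\quad a=320q^2,\quad \delta=\frac1{48dqN},\quad \nu=\frac\delta{4N}.
$$
If $C$ is large enough, then $d\ge2$, $N\ge1$ and $\kappa\ge16$. The definitions give
$$
\frac{m^{1/4}\sqrt\kappa}{2^{13}q^2}\le T\le\kappa,\qquad a\le\frac a\nu\le\frac{15}{16}\kappa\le\kappa-1,\qquad \kappa\ge2^{14}d^2q^2. \tag{11}
$$
It suffices to defeat methods that make exactly $T$ queries.

**Labels and paths.** Let $\Sigma=\{0,1\}^q$ be the set of labels. Let $\gamma:\Sigma\to[d]$ read the first $\log_2d$ bits, so that its fibers have equal size. Put
$$
I=[d]\times[d]\times[q]\times\{0,1\}.
$$
A *path* is a sequence $\alpha=(\alpha_0,\dots,\alpha_d)$ of labels with $\alpha_0=0$. For $t\in[d]$, define
$$
A_t(\alpha)=\{(t,\gamma(\alpha_{t-1}),l,\alpha_{t,l}):l\in[q]\},\qquad
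Z_t(\alpha)=\{(t,\gamma(\alpha_{t-1}),l,1-\alpha_{t,l}):l\in[q]\}.
$$
The adversary will choose a path $h$. We write $A_t=A_t(h)$, $Z_t=Z_t(h)$, $A=\bigcup_tA_t$ and $Z=\bigcup_tZ_t$. The set $I_t=A_t\cup Z_t$ has $2q$ elements and depends only on $h_{t-1}$.

**Variables.** A point $x$ consists of $r\in\mathbb R$, $p\in\mathbb R^\Sigma$ and, for each $i\in I$, variables $s_i\in\mathbb R$, $z_i\in\mathbb R^\Sigma$ and $\xi_i\in\mathbb R^{2T}$. Since $|I|+2\le m\le\kappa$ and $2^q\le4\kappa^4$, the dimension is at most $8\kappa^5$.

**Delay functions.** For $i\notin\bigcup_tI_t$, let $g_i(z_i,\xi_i)=\|z_i\|/\kappa$. For $i\in I_t$, let $g_i$ be the maximum of $\|z_i\|/\kappa$ and the affine pieces
$$
\ell_{i,j}=z_i(h_{t-1})-\sqrt N\,v_{i,j}^\top\xi_i-j\delta,\qquad j\in[N],
$$
where the adversary will choose orthonormal vectors $v_{i,1},\dots,v_{i,N}$. If $i\in Z_t$, the maximum also includes the terminal piece
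$$
\ell_{i,N+1}=z_i(h_{t-1})-(N+1)\delta .
$$
Each $g_i$ is nonnegative, convex and $G$-Lipschitz with $G=\sqrt{2N}$, and it vanishes at zero.

Let $g_i^\nu(y)=\min_{y'}\{g_i(y')+\|y-y'\|^2/(2\nu)\}$ be the Moreau envelope. We use its standard properties [2]. It is convex and $(1/\nu)$-smooth, the minimizer $y'$ lies within distance $\nu G$ of $y$, and $\nabla g_i^\nu(y)=(y-y')/\nu$. Since $\nu G^2=\delta/2$, we also have
$$
g_i-\delta/4\le g_i^\nu\le g_i. \tag{12}
$$

**The rationing polyhedron.** The polyhedron $P$ is defined by the inequalities
$$
r\le p(\alpha_d)+\sum_{t=1}^d\sum_{i\in Z_t(\alpha)}z_i(\alpha_{t-1})\qquad\text{for all paths }\alpha, \tag{13}
$$
together with some *cuts* chosen by the adversary. The cut for a set $S\subseteq I$ is
$$
\sum_{i\in S}s_i\le10\big(|S|/d+q^2\big). \tag{14}
$$
In all cases $0\in P$.

**Objectives.** Define
$$
\begin{aligned}
\phi_i(x)&=a\,g_i^\nu(z_i,\xi_i)+\tfrac12\|z_i\|^2+\tfrac12\|\xi_i\|^2-s_i,\qquad i\in I,\\
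\phi_P(x)&=\tfrac{\kappa-1}2\operatorname{dist}(x,P)^2+\tfrac12\|x\|^2-9dq\,r,\\
\phi_R(x)&=-2r/d .
\end{aligned}
$$
The objectives are these functions plus $\frac\zeta2\|x\|^2$, where $\zeta=1/(8d^2q)$. We repeat the last one to obtain exactly $m$ objectives. All of them vanish at zero.

Let $\Pi_i$ be the coordinate projection onto $(z_i,\xi_i)$. The function $\frac12\operatorname{dist}(\cdot,P)^2$ is convex and $1$-smooth. By (11), Assumption 1 therefore holds with the diagonal matrices $\Pi_i+\zeta\,\mathrm{Id}$, $(1+\zeta)\,\mathrm{Id}$ and $\zeta\,\mathrm{Id}$, respectively. These matrices do not depend on the adversary's choices.

### 5.2. The adversary

Divide the queries into $d$ rounds of length $N$. Before round $t$, the labels $h_0,\dots,h_{t-1}$ are fixed. Let $Q_t$ be the polyhedron defined by all cuts (14) with
$$
S\subseteq I\setminus(A_1\cup\dots\cup A_{t-1}).
$$
Then $Q_1\subseteq\dots\subseteq Q_d$.

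Initially the functions $g_i$ have no affine pieces, and $P$ is defined by (13) alone. On receiving the $j$th query $x$ of round $t$, the adversary does the following, resolving choices by a fixed rule.

1. For each $i\in I_t$, it chooses a unit vector $v_{i,j}$ orthogonal to $v_{i,1},\dots,v_{i,j-1}$ and to the $\xi_i$-components of all queries so far, including $x$. This is possible in $\mathbb R^{2T}$. It adds $\ell_{i,j}$ to $g_i$.
2. It computes the projection $\pi$ of $x$ onto $P\cap Q_t$. By the KKT conditions and Carathéodory's theorem, $x-\pi$ is a nonnegative combination of at most $n$ normals of constraints active at $\pi$. It adds the cuts among these constraints to $P$. Then $\pi$ is the projection of $x$ onto the new $P$.
3. It answers with the values and gradients of the current objectives.

Call a label $\beta$ *exposed* if $z_i(\beta)>\|z_i\|/\kappa$ for some $i\in I$ at some query so far. At most $T|I|\kappa^2\le\kappa^4\le|\Sigma|/2$ labels are ever exposed.

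After round $t<d$, the adversary draws $h_t$ uniformly from the unexposed labels. After round $d$, the output $\hat x$ is determined, and the adversary chooses $h_d$ to minimize $|\hat p(h_d)|$. Once $h_t$ is chosen, it adds the terminal pieces for $i\in Z_t$. At the very end, it adds the cut for $S=Z$ to $P$.

**Proposition 5.2.** *For every outcome of the draws, all answers agree with the final objectives.*

*Proof.* Fix a query $x$, and let $\tilde g_i$ be the version of $g_i$ used to answer it. Consider a piece $\ell_{i,j}$ added later, with $i\in I_t$. By orthogonality, its value at $x$ is $z_i(h_{t-1})-j\delta$. There are two cases.

- If $x$ precedes round $t$, this value is at most $\|z_i\|/\kappa-\delta$, because $h_{t-1}$ was unexposed when it was drawn.
- If $x$ is query $j'<j$ of round $t$, this value is at most $\ell_{i,j'}(x)-\delta$.

In both cases the piece is at least $\delta$ below $\tilde g_i$ at $x$. Since $2\nu G^2=\delta$, the functions $g_i$ and $\tilde g_i$ agree on the ball of radius $\nu G$ about the queried block. Both proximal points lie in this ball, so they coincide. Hence the two envelopes have the same value and gradient at $x$.

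Now suppose that $x$ belongs to round $t$. Its projection $\pi$ lies in $Q_t$, so it satisfies every cut added in rounds $t,\dots,d$. It also satisfies the cut for $Z$, because $Z\cap A=\varnothing$. Thus $\pi$ belongs to the final $P$ and is still the projection of $x$. This determines the value and gradient of $\phi_P$ at $x$. ∎

**Proposition 5.3.** *For some outcome of the draws, $F^*\le-1/d$.*

*Proof.* We first show that, with positive probability, every set $S$ whose cut was added satisfies
$$
|S\cap A|\le4|S|/d+5q^2. \tag{15}
$$
This is trivial for $S=Z$. Consider a set $S$ added in round $t$, and condition on the history up to that moment. It is disjoint from $A_1,\dots,A_{t-1}$ and meets $A_t$ in at most $q$ elements.

For $t'>t$, let $S_{t'}$ consist of the elements of $S$ with first coordinate $t'$, and put
$$
Y_{t'}=|S\cap I_{t'}|/(2q)\in[0,1].
$$
Given the earlier labels, each value of $\gamma(h_{t'-1})$ has probability at most $2/d$. Hence the conditional mean of $Y_{t'}$ is at most $|S_{t'}|/(dq)$. Using $e^y\le1+2y$ on $[0,1]$ and conditioning successively, we get
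$$
\mathbb E\exp\Big(\sum_{t'>t}Y_{t'}\Big)\le\exp\Big(\frac{2|S|}{dq}\Big).
$$
By Markov's inequality, $\sum_{t'>t}Y_{t'}\le2|S|/(dq)+2q$ except with probability at most $e^{-2q}$. This bound implies (15), since $|S\cap A|\le q+2q\sum_{t'>t}Y_{t'}$. The rounds add at most $Tn\le8\kappa^6\le4^q$ cuts, and $4^qe^{-2q}<1$. So there is an outcome for which (15) always holds. We fix it.

Define a point $x^h$ by $r=1$, $p=e_{h_d}$ and
$$
(z_i,\xi_i,s_i)=
\begin{cases}
\big(e_{h_{t-1}},\ N^{-1/2}\sum_{j=1}^Nv_{i,j},\ 2+2/d\big), & i\in A_t,\\[2pt]
(0,\ 0,\ 2/d), & i\notin A,
\end{cases}
$$
where $e_\beta$ denotes a coordinate vector of $\mathbb R^\Sigma$. By (15), this point satisfies all added cuts.

It also satisfies (13), in which all terms are nonnegative. If $\alpha=h$, then $p(\alpha_d)=1$. Otherwise let $t$ be the first index with $\alpha_t\ne h_t$. Then $Z_t(\alpha)$ contains some $i\in A_t$, and $z_i(\alpha_{t-1})=1$. Therefore $x^h\in P$.

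We have
$$
\|x^h\|^2\le2+11dq+8q\le16dq,
$$
so $\phi_P(x^h)\le-dq\le-2/d$. For $i\in A$, all affine pieces are negative at $x^h$, so $g_i=1/\kappa$ and
$$
\phi_i(x^h)\le a/\kappa+1-2-2/d\le-2/d .
$$
For $i\notin A$, we have $\phi_i(x^h)=-2/d$, and also $\phi_R(x^h)=-2/d$. Finally, $\frac\zeta2\|x^h\|^2\le1/d$. Hence $F(x^h)\le-1/d$. ∎

*Proof of Theorem 5.1.* Fix the problem given by Proposition 5.3. By Proposition 5.2, the method outputs $\hat x$ on this problem. Suppose, for a contradiction, that
$$
F(\hat x)\le F^*/2\le-1/(2d).
$$
Then $\hat r\ge1/4$, $\phi_P(\hat x)\le0$, and $\phi_i(\hat x)\le0$ for all $i\in I$.

Consider the linear functional
$$
\psi(x)=r-p(h_d)-\sum_{t=1}^d\sum_{i\in Z_t}\Big(z_i(h_{t-1})-\frac{s_i}a\Big).
$$
Its squared norm is at most $2+2dq\le4dq$. Inequality (13) for $\alpha=h$ and the cut for $Z$ give
$$
\psi(x)\le\frac{10(q+q^2)}a\le\frac1{16}\qquad\text{for all }x\in P. \tag{16}
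$$

We next bound $\psi(\hat x)$ from below. For $i\in Z_t$, the terminal piece and (12) give
$$
\frac{\hat s_i}a\ge g_i^\nu(\hat z_i,\hat\xi_i)\ge\hat z_i(h_{t-1})-3N\delta=\hat z_i(h_{t-1})-\frac1{16dq}.
$$
The inequality $\phi_P(\hat x)\le0$ implies $\|\hat x\|\le18dq$. By the choice of $h_d$,
$$
|\hat p(h_d)|\le2^{-q/2}\|\hat x\|\le18dq/\kappa^2\le1/16 .
$$
Therefore $\psi(\hat x)\ge\hat r-1/8$. With (16), this yields
$$
2\sqrt{dq}\,\operatorname{dist}(\hat x,P)\ge\hat r-\frac3{16}\ge\frac{\hat r}4,
\qquad\text{and so}\qquad
\operatorname{dist}(\hat x,P)^2\ge\frac{\hat r}{256dq}.
$$
On the other hand, $\phi_P(\hat x)\le0$ gives $(\kappa-1)\operatorname{dist}(\hat x,P)^2\le18dq\,\hat r$. Thus $\kappa-1\le4608\,d^2q^2$, contradicting (11). Hence $F(\hat x)>F^*/2$, which is the asserted inequality because $F(x_0)=0$.

Finally, every objective has gradient norm at most $9dq$ at zero, and $\bar B\succeq\zeta\,\mathrm{Id}$. Therefore $E_0\le324\,d^4q^3$, and
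$$
\frac{E_0}{F(x_0)-F^*}\le324\,d^5q^3\le m^3. \qquad ∎
$$

## 6. Conclusion and Future Work

When each of $m\le\kappa$ objectives has condition number $\kappa$ in its own metric, the deterministic complexity of the reference-point problem is $m^{1/4}\sqrt\kappa$ up to logarithmic factors. The PSM method attains this bound with one shared matrix per subproblem, and that matrix is diagonal whenever the given matrices are. Up to logarithms, a suitably reweighted shared matrix is therefore as efficient in the worst case as any other deterministic use of the individual matrices.

Several questions remain. The lower bound uses the determinism of the method, and it matches the upper bound only for $m\le\kappa$. It does not cover randomized methods, nor the easier task of finding an arbitrary Pareto optimal point below $f(x_0)$. Our analysis also takes the matrices $B_i$ as given, and we report no numerical experiments. A natural next step is to combine PSM with the diagonal Barzilai–Borwein estimates of [12] and test it in practice.

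## References

[1] M. A. T. Ansary and G. Panda, A modified quasi-Newton method for vector optimization problem, *Optimization* 64 (2015).

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[3] J. Bolte, Z. Chen and E. Pauwels, The multiproximal linearization method for convex composite problems, *Math. Program.* 182 (2020).

[4] H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, *SIAM J. Optim.* 15 (2005).

[5] J. Chen, L. Tang and X. Yang, Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration, arXiv:2411.07253.

[6] J. Chen and X. Yang, Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions, arXiv:2606.26792.

[7] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, *FOCS*, 2017.

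[8] J. Fliege, L. M. Graña Drummond and B. F. Svaiter, Newton's method for multiobjective optimization, *SIAM J. Optim.* 20 (2009).

[9] J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.* 51 (2000).

[10] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015).

[11] M. Lapucci and P. Mansueto, A limited memory quasi-Newton approach for multi-objective optimization, *Comput. Optim. Appl.* 85 (2023).

[12] H. Liu, Z. Fan, L. Tang and X. Yang, Barzilai–Borwein diagonal quasi-Newton method for nonconvex multiobjective optimization problems, arXiv:2512.18348.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] Ž. Povalej, Quasi-Newton's method for multiobjective optimization, *J. Comput. Appl. Math.* 255 (2014).

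[16] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.* 40 (1988).

[17] Z. Svitkina and L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, *SIAM J. Comput.* 40 (2011).

[18] H. Tanabe, E. H. Fukuda and N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, *Comput. Optim. Appl.* 86 (2023).

[19] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[20] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.* 73 (1996).

[21] A. Zoll and B. Grimmer, A universally optimal primal-dual method for minimizing heterogeneous compositions, arXiv:2503.07566.
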